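# A Phase Transition in the Worst-Case Rate of the Two-Step Spectral Gradient Projection Method with Short Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what the first step of the two-step spectral gradient projection method (TSSP) of Awwal, Wang, Kumam and Mohammad contributes in the worst case. Consider unconstrained monotone $L$-Lipschitz equations, started within distance $R$ of a solution. Suppose that the initial trial stepsize $\kappa$ and the shift $t$ satisfy $\kappa L<t$, which covers the range $t>L$ of the original analysis. We prove that the worst-case residual after $N$ iterations is asymptotic to $\Gamma R/\sqrt{eN}$, where $\Gamma$ depends on how fast the first stepsizes $\alpha_k$ tend to zero. It equals $t/\kappa$ if $k\alpha_k\to\infty$, and $(t+\max\{L,L^2/t\})/\kappa$ if $k\alpha_k\to0$. The one-step Barzilai–Borwein projection method with the same parameters has $\Gamma=t/\kappa$. In this setting, therefore, no choice of $\alpha_k\to0$ improves on the one-step constant, and the published choice $\alpha_k=(k+1)^{-2}$ is strictly worse. The lower bounds are planar and hold without the condition $\kappa L<t$. The smaller upper bound rests on a rigidity property of monotone mappings, and we show that it cannot be deduced from the monotonicity and Lipschitz inequalities between the evaluated points and the solution.

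**Keywords:** spectral gradient method; nonlinear monotone equations; projection method; worst-case complexity; lower bound

**MSC:** 65K05; 65H10; 47H05; 90C60

## 1. Introduction

Optimality conditions of convex programs, saddle point problems and many equilibrium models can be written as monotone equations. For large problems, methods that use only function values and a few vectors are attractive, and it is important to know which of their ingredients improve the guaranteed rate.

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous. We consider the problem

$$F(x^*)=0. \tag{1}$$

Solodov and Svaiter [1] solved (1) by projecting the current point onto a hyperplane that separates it from the solutions. Zhang and Zhou [2] combined this projection with the spectral parameter of Barzilai and Borwein (BB) [3], and Yu et al. [4] added convex constraints. These are one-step methods: the spectral parameter comes from the last two iterates.

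Motivated by the relation between the iterations of Mann [5] and Ishikawa [6], Awwal et al. [7] introduced the two-step method TSSP. It first moves to an auxiliary point with a stepsize $\alpha_k\to0$, and then computes the spectral parameter from that point. They proved global convergence without a rate. From experiments with $\alpha_k=(k+1)^{-2}$, they concluded that the two-step scheme is superior to one-step schemes. Their analysis does not distinguish between different sequences $\{\alpha_k\}$.

More is known about rates for related methods. Gu and Yang [8] found the exact worst case of the proximal point method with stepsize $\tau$. Its residual is asymptotic to $R/(\tau\sqrt{eN})$, and a planar rotation is extremal. The last iterate of the extragradient method has order $N^{-1/2}$ [9–11], while anchoring gives order $N^{-1}$ [12]. For the hyperplane projection step with extrapolation stepsizes $\tau_k\le\nu/L$, $\nu<1$, Yoon et al. [13, Theorem 3.4] recently proved

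$$\min_{k\le N}\tau_k^2\|F(x_k)\|^2\le\frac{1+\nu}{1-\nu}\,\frac{R^2}{N+1}.$$

This is the closest earlier estimate that we know. It concerns the best iterate and does not detect $\{\alpha_k\}$.

In this paper we compute exact asymptotic constants for the last iterate of TSSP on unconstrained problems with $\kappa L<t$. Put

$$\Gamma_-=\frac t\kappa,\qquad \Gamma_+=\frac{t+\max\{L,L^2/t\}}{\kappa}. \tag{2}$$

The worst-case residual is asymptotic to $\Gamma R/\sqrt{eN}$, with $\Gamma$ as in Table 1.

**Table 1.** Exact constants for unconstrained problems with $\kappa L<t$.

| Method | Evaluations per iteration (eventually) | $\Gamma$ |
|---|---|---|
| One-step method | 2 | $\Gamma_-$ |
| TSSP with $\alpha_k\to0$ and $k\alpha_k\to\infty$ | 3 | $\Gamma_-$ |
| TSSP with $k\alpha_k\to0$ | 3 | $\Gamma_+$ |

The reason for the transition is that the first step probes the slope of $F$. A steep slope shortens the second step. However, monotonicity forces any steep slope seen by the probe, even a purely rotational one, to reduce the residual by a relative amount of order at least $\alpha_k$. A slow run loses only a fraction of order $1/k$ of its residual per iteration. Thus the probe can be misled persistently when $\alpha_k\ll1/k$, but not when $\alpha_k\gg1/k$.

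We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\xi_+=\max\{\xi,0\}$. Section 2 states the methods and proves the upper bounds. Section 3 constructs matching examples and compares the methods. Section 4 gives a consequence for performance estimation, and Section 5 concludes.

## 2. Two-Step Iterative Scheme and Its Worst-Case Analysis

**Definition 1.** *Fix $L,R>0$. A pair $(F,x_0)$, in any dimension $n$, is admissible if*

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad(x,y\in\mathbb R^n), \tag{3}$$

*and $F$ has a zero within distance $R$ of $x_0$.*

We always translate this zero to the origin. The method of [7], with feasible set $\mathbb R^n$, is as follows.

**Algorithm 1 (TSSP).** Choose $\kappa\in(0,1]$, $r,t>0$, $\sigma,\varrho\in(0,1)$, $c\ge1$ and $\{\alpha_k\}$. For $k=0,1,\dots$:

**Step 1.** Put $g_k=F(x_k)$ and stop if $g_k=0$. Let $\lambda_0^I=1$ and, for $k\ge1$,

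$$\lambda_k^I=\frac{\|s\|^2}{\langle g_k-g_{k-1}+rs,\,s\rangle},\qquad s=x_k-x_{k-1}. \tag{4}$$

**Step 2.** Put $w_k=x_k-\alpha_k\lambda_k^Ig_k$.

**Step 3.** Put $d_k=-\lambda_kg_k$, where

$$\lambda_k=\frac{\langle y_k,w_k-x_k\rangle}{\|y_k\|^2},\qquad y_k=F(w_k)-g_k+t(w_k-x_k).$$

**Step 4.** Let $\beta_k$ be the largest $\beta\in\{\kappa,\kappa\varrho,\kappa\varrho^2,\dots\}$ with

$$-\langle F(x_k+\beta d_k),d_k\rangle\ge\sigma\beta\|d_k\|^2\|F(x_k+\beta d_k)\|^{1/c}.$$

**Step 5.** Put $z_k=x_k+\beta_kd_k$ and $u_k=F(z_k)$. Stop if $u_k=0$. Otherwise put

$$x_{k+1}=x_k-\frac{\langle u_k,x_k-z_k\rangle}{\|u_k\|^2}u_k.$$

**Remark 1.** (i) In [7] the differences in (4) are printed with the indices $k+1$ and $k$. Since $x_{k+1}$ is not yet available, we use the last completed step.

(ii) By the *one-step method* we mean Algorithm 1 without $w_k$, where $\lambda_0=1/t$ and $\lambda_k$ is given by (4) with $t$ in place of $r$. It uses the spectral rule of [2,4] with the shift and line search of TSSP.

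**Assumption 1.** *Throughout, $(F,x_0)$ is admissible unless stated otherwise, $\alpha_k\in(0,1]$, and $\alpha_k\to0$.*

**Definition 2.** *For either method, let $W_N$ be the supremum of $\|F(x_N)\|$ over admissible pairs, where a run that has stopped counts as zero. Put*

$$\Gamma_N=\sqrt{eN}\,W_N/R.$$

We use the notation

$$h_k=\|g_k\|,\quad \Delta_k=h_k^2-h_{k+1}^2,\quad \tau_k=\beta_k\lambda_k,\quad \mu_k=\frac{\langle u_k,g_k\rangle}{\|u_k\|^2},\quad a_k=\tau_k\mu_k.$$

Then

$$z_k=x_k-\tau_kg_k,\qquad x_{k+1}=x_k-a_ku_k. \tag{5}$$

A trial point $z=x_k-\tau g_k$ is accepted in Step 4 exactly when

$$\langle F(z),g_k\rangle\ge\sigma\tau h_k^2\|F(z)\|^{1/c}. \tag{6}$$

In this section, $C$ and the constants in $O(\cdot)$ depend only on $L,R,\kappa,r,t,\sigma,\varrho,c$, unless further dependence is indicated. Statements about iterates refer to iterations that are actually performed.

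The first lemma bounds $\lambda_k$ in terms of the slope seen by the probe,

$$q_k=\frac{\|F(w_k)-g_k\|}{\|w_k-x_k\|}\le L.$$

**Lemma 1.** *For TSSP we have $1/(r+L)\le\lambda_k^I\le1/r$ for $k\ge1$, and*

$$t\le1/\lambda_k\le t+\max\{q_k,q_k^2/t\}.$$

*For both methods, $1/\Gamma_+\le\kappa\lambda_k\le1/\Gamma_-$.*

**Proof of Lemma 1.** The bounds on (4), with either shift, follow from (3). For TSSP, put $\xi=\langle F(w_k)-g_k,w_k-x_k\rangle/\|w_k-x_k\|^2\in[0,q_k]$. Then

$$\frac1{\lambda_k}=t+\frac{t\xi+q_k^2}{t+\xi}.$$

The fraction is monotone in $\xi$. Its values at $0$ and $q_k$ are $q_k^2/t$ and $q_k$. □

Next we show that the decrease $\Delta_k$ controls all changes within an iteration.

**Lemma 2.** *Suppose that $\kappa L<t$. For both methods:*

*(i) $\tau_k$, $\mu_k$ and $\|u_k\|/h_k$ lie in $[1/C,C]$, and $\|x_{k+1}\|^2\le\|x_k\|^2-a_k^2\|u_k\|^2$.*

*(ii) $\Delta_k\ge0$, and*

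$$\|u_k-g_k\|+\|u_k-g_{k+1}\|+\|z_k-x_{k+1}\|+|\mu_k-1|h_k\le C\sqrt{\Delta_k}.$$

*(iii) $\big|\|u_k\|^2-h_k^2\big|\le C(\Delta_k+\Delta_{k+1})$.*

*(iv) $h_k^2\le C/(k+1)$, and $\beta_k=\kappa$ for all $k\ge C$.*

**Proof of Lemma 2.** Put $\nu=\kappa L/t<1$.

(i) Every trial point $z$ satisfies $\|F(z)-g_k\|\le\nu h_k$. Hence

$$(1-\nu)h_k\le\|F(z)\|\le2h_k,\qquad \langle F(z),g_k\rangle\ge(1-\nu)h_k^2.$$

This bounds $\mu_k$ and $\|u_k\|/h_k$. It also shows that (6) holds whenever

$$\sigma\tau(2h_k)^{1/c}\le1-\nu. \tag{7}$$

We have $\langle u_k,x_{k+1}\rangle=\langle u_k,z_k\rangle\ge0$, so squaring $x_k=x_{k+1}+a_ku_k$ gives the stated inequality. In particular $h_k\le LR$. Now (7) and Lemma 1 bound $\tau_k$ from both sides.

(ii) Let $p=\|g_k-\mu_ku_k\|$, so that $\mu_k^2\|u_k\|^2=h_k^2-p^2$. By (5), $\|z_k-x_{k+1}\|=\tau_kp$, and therefore $\|g_{k+1}-u_k\|\le\nu p$. Write $g_{k+1}=\gamma u_k/\|u_k\|+v$ with $v\perp u_k$. Then

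$$(\gamma-\|u_k\|)^2+\|v\|^2\le\nu^2p^2.$$

Monotonicity between $x_k$ and $x_{k+1}$ gives $\gamma\le\mu_k\|u_k\|$. If $\gamma\ge0$, then $h_{k+1}^2\le h_k^2-p^2+\nu^2p^2$. If $\gamma<0$, then even $h_{k+1}^2\le\nu^2p^2$. In both cases $\Delta_k\ge(1-\nu^2)p^2$. Moreover,

$$\big|\|u_k\|-h_k\big|\le p+h_k-h_{k+1}\le p+\sqrt{\Delta_k},\qquad \big|\mu_k\|u_k\|-h_k\big|\le p.$$

Thus $|\mu_k-1|\|u_k\|\le2p+\sqrt{\Delta_k}$ and $\|u_k-g_k\|\le3p+\sqrt{\Delta_k}$. This proves (ii).

(iii) Monotonicity between $x_k$ and $z_k$ gives $\langle u_k-g_k,g_k\rangle\le0$, so $\|u_k\|^2\le h_k^2+C\Delta_k$. For the reverse bound put $D=\Delta_k+\Delta_{k+1}$. By (ii),

$$z_k-x_{k+2}=a_{k+1}g_{k+2}+O(\sqrt D),\qquad u_k-g_{k+2}=O(\sqrt D).$$

Monotonicity between $z_k$ and $x_{k+2}$ now gives $\langle u_k-g_{k+2},g_{k+2}\rangle\ge-CD$. Hence $\|u_k\|^2\ge h_{k+2}^2-CD$, and $h_{k+2}^2=h_k^2-D$.

(iv) By (i), $\sum_kh_k^2\le C$, and by (ii) the terms are nonincreasing. This gives the first claim. The second follows from (7). □

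The following rigidity lemma is the source of the transition. Its proof uses monotonicity at a point that the algorithm does not visit.

**Lemma 3.** *Suppose that $\kappa L<t$. For TSSP and $k\ge1$,*

$$q_k^2\le C\left(\alpha_k+\frac{\Delta_{k-1}+\Delta_k}{\alpha_kh_k^2}\right).$$

**Proof of Lemma 3.** Put $v^2=\Delta_{k-1}+\Delta_k$ and $\ell=\|w_k-x_k\|=\alpha_k\lambda_k^Ih_k$. By Lemma 2(ii), for every $j$,

$$\langle g_j-g_{j+1},x_j-x_{j+1}\rangle=a_j\Big(\frac{\Delta_j}2+\Big\langle g_j-g_{j+1},\,u_j-\frac{g_j+g_{j+1}}2\Big\rangle\Big)\le C\Delta_j. \tag{8}$$

Let $\|y-x_k\|\le\ell$ and $j=k\pm1$. Rearranging $\langle F(y)-g_j,y-x_j\rangle\ge0$ and using (8), we get

$$\langle F(y)-g_k,x_j-x_k\rangle\le\langle F(y)-g_j,y-x_k\rangle+\langle g_k-g_j,x_k-x_j\rangle\le C(\ell^2+v^2).$$

We also have

$$x_{k+1}-x_k=-a_kg_k+O(v),\qquad x_{k-1}-x_k=a_{k-1}g_k+O(v),$$

and $\|F(y)-g_k\|\le L\ell$. The two choices of $j$ therefore give

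$$|\langle F(y)-g_k,g_k\rangle|\le C(\ell^2+v^2)\qquad\text{whenever }\|y-x_k\|\le\ell. \tag{9}$$

Now let $D=F(w_k)-g_k$ and choose $y=x_k+D/(2L)$. Then $\|y-x_k\|\le\ell/2$ and $\|F(y)-g_k\|\le\|D\|/2$, so

$$\langle F(y)-F(w_k),D\rangle\le-\|D\|^2/2.$$

Since $y-w_k=D/(2L)+\alpha_k\lambda_k^Ig_k$, applying (9) at $y$ and at $w_k$ gives

$$0\le\langle F(y)-F(w_k),y-w_k\rangle\le-\frac{\|D\|^2}{4L}+C\alpha_k(\ell^2+v^2).$$

Divide by $\ell^2$ and use $\ell\ge\alpha_kh_k/(r+L)$. □

The next lemma converts an average lower bound on the stepsizes into a sharp residual bound. The weights $ye^y$ and $(1-y)e^y$ in its proof are the continuous limits of the multipliers of Gu and Yang [8]. Their argument uses consecutive iterates, but here the errors between consecutive iterates are as large as the main term. We therefore compare iterates that are far apart.

**Lemma 4.** *Suppose that $\kappa L<t$, and let $\bar\tau,K>0$. Let $x_j,\dots,x_{j+M}$ be iterates of either method with $h_j^2\le K/M$, and put*

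$$E=\frac1M\sum_{k=j}^{j+M-1}(\bar\tau-\tau_k)_+.$$

*Then*

$$e\bar\tau^2Mh_{j+M}^2\le R^2+C\,(E+M^{-1/8}),$$

*where $C$ may also depend on $\bar\tau$ and $K$.*

**Proof of Lemma 4.** Renumber so that $j=0$. We may assume that $M$ is large and that $e\bar\tau^2Mh_M^2>R^2$. Then $h_0,\dots,h_M$ are all of order $M^{-1/2}$, and $\sum_{k<M}\Delta_k\le K/M$. Lemma 2(ii) and the Cauchy–Schwarz inequality give $\sum_{k<M}|\mu_k-1|\le C\sqrt M$. Hence

$$\sum_{k<M}(\bar\tau-a_k)_+\le ME+C\sqrt M. \tag{10}$$

*Interpolation.* Put $T_k=\sum_{i<k}a_i$ and $I_k=[T_k,T_{k+1})$. For $s\in I_k$ define

$$u(s)=u_k,\quad a(s)=a_k,\quad x(s)=x_k-(s-T_k)u_k,\quad \theta(s)=T_{k+1}-s.$$

The function $\chi=\theta-a/2$ is bounded and has mean zero on each $I_k$. Let $Y$ be the piecewise linear function with $Y(T_k)=\|x_k\|^2$. By convexity and Lemma 2(i),

$$\|x\|^2\le Y\le R^2,\qquad Y'\le-a\|u\|^2. \tag{11}$$

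Derivatives are understood almost everywhere. With $m=M^{1/4}$, set

$$G(s)=\frac{x(s)-x(s+m)}m=\frac1m\int_s^{s+m}u,\qquad\text{so that}\qquad G'(s)=\frac{u(s+m)-u(s)}m.$$

Let $a^*\le C$ be an upper bound for the $a_k$. Let $V(s)$ be the sum of $\Delta_i$ over those $i<M$ for which $I_i$ meets $[s-2a^*,s+m+2a^*]$. There are at most $Cm$ such indices, and

$$V\le C/M,\qquad \int V\le Cm/M. \tag{12}$$

We can therefore choose $S\in[T_M-2M^{3/4},\,T_M-M^{3/4}]$ with $V(S)\le CmM^{-7/4}$. Then $S$ is of order $M$ and $S+m+2a^*<T_M$. From now on $s\in[0,S]$.

Lemma 2(ii) gives $\|u_{i+1}-u_i\|\le C(\sqrt{\Delta_i}+\sqrt{\Delta_{i+1}})$. By the Cauchy–Schwarz inequality,

$$\|G-u\|+m\|G'\|\le C\sqrt{mV}. \tag{13}$$

*Monotonicity at lag $m$.* Let $s\in I_k$ and $s+m\in I_l$, and write $\theta=\theta(s)$, $\hat\theta=\theta(s+m)$. By Lemma 2(ii),

$$z_k=x(s)-\theta u_k+O(\sqrt V),\qquad z_l=x(s+m)-\hat\theta u_l+O(\sqrt V).$$

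Monotonicity between $z_k$ and $z_l$, together with (13), yields

$$\langle u_l-u_k,\,x(s+m)-x(s)\rangle\ge\frac{\theta+\hat\theta}2\|u_l-u_k\|^2+\frac{\hat\theta-\theta}2\big(\|u_l\|^2-\|u_k\|^2\big)-C\sqrt m\,V.$$

The middle term on the right is $O(V)$ by Lemma 2(iii). The left side equals $-m^2\langle G',G\rangle$. With $\bar a(s)=(a(s)+a(s+m))/2$, we obtain

$$(\|G\|^2)'\le-\big(\bar a+\chi(s)+\chi(s+m)\big)\|G'\|^2+Cm^{-3/2}V. \tag{14}$$

*A Lyapunov function.* Put $y=s/S$ and

$$B=\|G\|^2+\frac2S\langle x,G\rangle,\qquad \Phi=e^y\big(\bar\tau sB+(1-y)Y\big).$$

The function $\Phi$ is Lipschitz, and

$$e^{-y}\Phi'=\bar\tau(1+y)B-\frac ySY+\bar\tau sB'+(1-y)Y'.$$

By (11) and (14), this is at most $P+Q+Z$, where

$$\begin{aligned}
P&=\bar\tau(1+y)B-2\bar\tau y\langle u,G\rangle-(1-y)a\|u\|^2,\\
Q&=-\frac yS\|x\|^2+2\bar\tau y\langle x,G'\rangle-\bar\tau s\,\bar a\|G'\|^2,\\
Z&=-\bar\tau s\big(\chi(s)+\chi(s+m)\big)\|G'\|^2+CMm^{-3/2}V.
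\end{aligned}$$

Since $\|u\|,\|G\|\le CM^{-1/2}$,

$$P\le(1-y)(\bar\tau-a)\|u\|^2+CM^{-1/2}\|G-u\|+CM^{-3/2}.$$

Maximizing $Q$ over the vector $G'$ gives

$$Q\le\frac yS\|x\|^2\Big(\frac{\bar\tau}{\bar a}-1\Big)\le\frac CM(\bar\tau-\bar a)_+.$$

By (12), (13) and the Cauchy–Schwarz inequality, $\int_0^S\|G-u\|\le Cm$. With (10), it follows that

$$\int_0^Se^y(P+Q)\,ds\le C(E+mM^{-1/2}). \tag{15}$$

To estimate $Z$, put $f(s)=\bar\tau se^{s/S}\|G'(s)\|^2$. By (12) and (13), $0\le f\le C/m$. If $\tilde s\in[0,S]$ and $|\tilde s-s|\le a^*$, then $\|G'(\tilde s)-G'(s)\|\le C\sqrt{V(s)}/m$, because only boundedly many jumps of $u$ are involved. Using (13) again,

$$|f(\tilde s)-f(s)|\le CMm^{-3/2}V(s).$$

On each $I_k\subset[0,S]$ we may subtract from $f$ one of its values on $I_k$ without changing $\int_{I_k}\chi f$. The same holds for $\chi(s+m)$ on the intervals $I_l-m$. In each case at most two incomplete intervals remain, and they contribute $O(1/m)$. Hence, by (12),

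$$\int_0^Se^yZ\,ds\le CMm^{-3/2}\int V+\frac Cm\le Cm^{-1/2}. \tag{16}$$

Since $\Phi(0)\le R^2$, (15) and (16) give

$$e\bar\tau SB(S)\le R^2+C(E+M^{-1/8}).$$

Finally, Lemma 2(ii), (13) and the choice of $S$ give $\|G(S)\|\ge h_M-CM^{-5/8}$, so $B(S)\ge h_M^2-CM^{-9/8}$. By (10), $S\ge\bar\tau M-ME-CM^{3/4}$. Since $S\le CM$ and $h_M^2\le K/M$, the lemma follows. □

**Theorem 1.** *Suppose that $\kappa L<t$.*

*(i) For TSSP with any $\{\alpha_k\}$ as in Assumption 1, $\limsup\Gamma_N\le\Gamma_+$.*

*(ii) For each $\varepsilon>0$ there is $b<\infty$, independent of $\{\alpha_k\}$, such that $\liminf k\alpha_k\ge b$ implies $\limsup\Gamma_N\le\Gamma_-+\varepsilon$ for TSSP.*

*(iii) For the one-step method, $\limsup\Gamma_N\le\Gamma_-$.*

**Proof of Theorem 1.** Fix $\delta\in(0,1/2)$ and put $j=\lceil\delta N\rceil$, $M=N-j$. For large $N$, Lemma 2(iv) gives $h_{j-1}^2\le C_\delta/N$ and $\tau_k=\kappa\lambda_k$ for $k\ge j$. Lemma 4 then gives

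$$e\bar\tau^2(N-j)h_N^2\le R^2+C_\delta(E+N^{-1/8}). \tag{17}$$

For (i), take $\bar\tau=1/\Gamma_+$. Then $E=0$ by Lemma 1. Let $N\to\infty$ and then $\delta\to0$.

For (ii) and (iii), take $\bar\tau=\kappa/t$. We need only consider runs with $e\bar\tau^2Nh_N^2>R^2$. For these,

$$\frac1{h_N^2}\sum_{k=j-1}^{N-1}\Delta_k\le\frac{h_{j-1}^2}{h_N^2}\le C_\delta. \tag{18}$$

In case (ii), Lemma 1 gives $\bar\tau-\tau_k\le Cq_k$. For large $N$ we have $\alpha_k\ge b/(2N)$ when $j\le k<N$. By Lemma 3 and (18),

$$E^2\le\frac CM\sum_{k=j}^{N-1}q_k^2\le C\sup_{k\ge j}\alpha_k+\frac{C_\delta}b.$$

Thus (17) gives

$$\limsup\Gamma_N^2\le\Gamma_-^2\,\frac{1+C_\delta b^{-1/2}}{1-\delta}.$$

Choose $\delta$ small and then $b$ large.

In case (iii), (8) gives $1/\lambda_k-t\le C\Delta_{k-1}/h_{k-1}^2$. Hence $E\le C_\delta/N$ by (18), and we conclude as in (i). □

## 3. Lower Bounds and Comparison

The lower bounds in this section do not require $\kappa L<t$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. If $F(w_k)-F(x_k)=\xi\,(w_k-x_k)$ with $\xi\in\mathbb C$, then Step 3 gives

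$$\lambda_k=\operatorname{Re}\frac1{t+\xi}. \tag{19}$$

Our example is a slow rotation with a small perturbation near each iterate. The perturbation is built from the following mapping.

**Lemma 5.** *Let $\operatorname{Re}\zeta>0$ and $|\zeta|<L$. There is a bounded monotone mapping $\psi:\mathbb C\to\mathbb C$, with Lipschitz constant $L'<L$, such that $\psi(x)=\zeta x$ for $|x|\le1$. It is continuously differentiable off two circles.*

**Proof of Lemma 5.** Write $\zeta=|\zeta|e^{i\vartheta_0}$ with $|\vartheta_0|<\pi/2$. Choose $0<\eta\le\cos\vartheta_0$ with $L':=(1+\eta)|\zeta|<L$, and put $\rho_1=\exp(|\vartheta_0|/\eta)$. Let $\vartheta(\rho)=\vartheta_0$ for $\rho\le1$, and let $\vartheta$ move linearly in $\log\rho$ to $0$ on $[1,\rho_1]$. Then $|\rho\vartheta'(\rho)|\le\eta$. Define

$$\psi(x)=\begin{cases}|\zeta|e^{i\vartheta(|x|)}x,&|x|\le\rho_1,\\ |\zeta|\rho_1x/|x|,&|x|\ge\rho_1.\end{cases}$$

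Inside the disc, the derivative is multiplication by $|\zeta|e^{i\vartheta}$ plus an operator of norm at most $\eta|\zeta|$. Its norm is at most $L'$, and its symmetric part is positive semidefinite because $\cos\vartheta\ge\eta$. Outside, $\psi$ is $|\zeta|$ times the projection onto the disc, so its derivative has the same two properties. Since $\psi$ is continuous, integration along segments completes the proof. □

**Theorem 2.** *For all values of the parameters, the following bounds hold, with examples in $\mathbb R^2$.*

*(i) For both methods, $\Gamma_N\ge\Gamma_-$ whenever $N\ge(\Gamma_-/L)^2$.*

*(ii) For each $\varepsilon>0$ there is $b>0$, independent of $\{\alpha_k\}$, such that $\limsup k\alpha_k\le b$ implies $\liminf\Gamma_N\ge\Gamma_+-\varepsilon$ for TSSP.*

**Proof of Theorem 2.** Put $\hat\tau=\kappa/t$, so that always $\tau_k\le\hat\tau$.

(i) We use the rotation of [8]. Take $F(x)=i\omega x$ with $\omega=1/(\hat\tau\sqrt N)\le L$, and $x_0=R$. Then (5) gives

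$$z_k=(1-i\tau_k\omega)x_k,\qquad x_{k+1}=\frac{x_k}{1+i\tau_k\omega}. \tag{20}$$

Hence $h_N\ge\omega R(1+1/N)^{-N/2}\ge\Gamma_-R/\sqrt{eN}$.

(ii) For $\zeta$ as in Lemma 5, put $\tau_*=\kappa\operatorname{Re}(t+\zeta)^{-1}$. The number $1/\tau_*$ tends to $(t+L)/\kappa$ as $\zeta\to L$, and to $(t+L^2/t)/\kappa$ as $\zeta\to iL$. Fix $\zeta$ with $1/\tau_*>\Gamma_+-\varepsilon/2$. Let $\psi$ be the corresponding mapping and $\Psi=\sup|\psi|$.

Fix $\delta\in(0,1)$. For large $N$, put

$$\omega=\frac1{\tau_*\sqrt N},\qquad A=i\omega+\delta\omega^2,\qquad k_1=\lceil\delta N\rceil,\qquad \ell=\eta\,\omega^3,$$

where $\eta\in(0,1/\Psi]$ is chosen below. The constants in this proof may depend on $\zeta$ and $\delta$, but not on $N$, $k$ or $\eta$.

*The trajectory.* We first define the sequences, and then construct $F$. Start from $x_0=R$. For $k<k_1$ set

$$\tau_k=\kappa\operatorname{Re}\frac1{t+A},\qquad g_k=Ax_k.$$

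For $k_1\le k<N$ set

$$\tau_k=\kappa\operatorname{Re}\frac1{t+A+\zeta},\qquad g_k=Ax_k-\ell\,\psi\Big(\frac{z_{k-1}-x_k}\ell\Big).$$

In both cases put $z_k=x_k-\tau_kg_k$ and $u_k=Az_k$, and define $x_{k+1}$ by Step 5. For large $N$, $\tau_*/2\le\tau_k\le\hat\tau$.

Let $R_0=R\exp(-1-(\hat\tau+\hat\tau^2)/\tau_*^2)$. If $|x_k|\ge R_0$, then $g_k=\gamma x_k$ with $\gamma=A(1+O(\omega^2))$. Consequently,

$$\mu_k=\operatorname{Re}\frac{\gamma}{A(1-\tau_k\gamma)}=1+O(\omega^2),\qquad \frac{x_{k+1}}{x_k}=1-\tau_kA+\tau_k^2A^2+O(\omega^3).$$

Taking logarithms,

$$\log\frac{x_{k+1}}{x_k}=-i\tau_k\omega-\Big(\delta\tau_k+\frac{\tau_k^2}2\Big)\omega^2+O(\omega^3). \tag{21}$$

Since $N\omega^2=\tau_*^{-2}$, induction shows that, for large $N$, the moduli $|x_k|$ decrease and stay above $R_0$. It also follows that

$$|g_k|\le2R\omega,\qquad |z_k-x_{k+1}|=O(\omega^2),\qquad |x_{k_1}|\le Re^{-\delta/4}, \tag{22}$$

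and

$$\liminf_{N\to\infty}\log\frac{|x_N|}R\ge-\frac12-\delta\,\frac{\hat\tau+\hat\tau^2}{\tau_*^2}. \tag{23}$$

*Separation.* There is $c_0>0$, independent of $N$ and $\eta$, such that

$$|x_j-x_k|\ge5c_0\omega\qquad(0\le j<k\le N). \tag{24}$$

Indeed, if $(k-j)\omega\hat\tau\le1$, then by (21) the argument of $x_j/x_k$ lies in $[\tau_*\omega/4,\pi/2]$. Otherwise (21) gives

$$\log|x_j/x_k|\ge\frac{(k-j)\tau_*^2\omega^2}{16}\ge\frac{\tau_*^2\omega}{16\hat\tau}.$$

Both cases imply (24), since the moduli are at least $R_0$.

*The mapping.* Let $\varphi(\rho)=\min\{1,(2-\rho)_+\}$. For $k_1\le k<N$ define

$$f_k(x)=\ell\,\varphi\Big(\frac{|x-x_k|}{c_0\omega}\Big)\Big[\psi\Big(\frac{x-x_k}\ell\Big)-\psi\Big(\frac{z_{k-1}-x_k}\ell\Big)\Big],$$

and put

$$F(x)=Ax+\sum_{k=k_1}^{N-1}f_k(x).$$

The support of $f_k$ lies in the disc $D_k$ of radius $2c_0\omega$ about $x_k$. These discs are disjoint and avoid the origin, so $F(0)=0$.

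The derivative of $f_k$ is $\varphi\psi'$ plus an operator of norm at most $2\Psi\ell/(c_0\omega)$. Choose

$$\eta=\min\{1,\delta c_0/2\}/\Psi.$$

This norm is then at most $\delta\omega^2=\operatorname{Re}A$. Hence $F'$ has positive semidefinite symmetric part, and $\|F'\|\le|A|+L'+\delta\omega^2\le L$ for large $N$. The mapping $F$ is continuous, and it is continuously differentiable off finitely many circles. Therefore $(F,x_0)$ is admissible.

*TSSP follows the trajectory.* By (24), $F(x_k)=g_k$ for $k<N$, and $F(x_N)=Ax_N$. By (22) and (24), the only disc that can contain $z_k$ is $D_{k+1}$, and $f_{k+1}(z_k)=0$. Thus $F(z_k)=u_k$.

It remains to check the stepsizes. Choose $b=\eta\delta r/(4R\tau_*^2)$ and suppose that $\limsup k\alpha_k\le b$. For $k\ge k_1$ and large $N$,

$$|w_k-x_k|\le\frac{2b}{\delta N}\cdot\frac{2R\omega}r=\ell\le c_0\omega.$$

Hence $F(w_k)-F(x_k)=(A+\zeta)(w_k-x_k)$.

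For $k<k_1$, the point $w_k$ avoids all the discs. Indeed, since $\alpha_k\to0$, there is $k_2$ independent of $N$ such that $|w_k-x_k|\le c_0\omega$ for $k\ge k_2$, and then (24) applies. For $k<k_2$ we have $|w_k|=R+O(\omega)$, whereas the discs lie in $\{|x|\le Re^{-\delta/4}+2c_0\omega\}$. Hence $F(w_k)-F(x_k)=A(w_k-x_k)$.

In both cases (19) gives $\kappa\lambda_k=\tau_k$. Also $\langle u_k,g_k\rangle=(1+O(\omega))|g_k|^2$ and $|u_k|=O(\omega)$, so the first trial satisfies (6). By induction, TSSP generates the prescribed trajectory.

Finally, $h_N\ge\omega|x_N|$, so (23) gives

$$\liminf\Gamma_N\ge\tau_*^{-1}\exp\big(-\delta(\hat\tau+\hat\tau^2)/\tau_*^2\big).$$

This exceeds $\Gamma_+-\varepsilon$ if $\delta$ was chosen small enough. □

Combining the two theorems gives the constants in Table 1.

**Corollary 1.** *Consider unconstrained problems and suppose that $\kappa L<t$. For the one-step method, $\Gamma_N\to\Gamma_-$. For TSSP,*

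$$\lim_{N\to\infty}\Gamma_N=\begin{cases}\Gamma_-&\text{if }k\alpha_k\to\infty,\\ \Gamma_+&\text{if }k\alpha_k\to0.\end{cases}$$

**Remark 2.** (i) Under the assumptions of Corollary 1, the worst-case number of iterations needed to reach residual $\varepsilon$ is asymptotic to $\Gamma^2R^2/(e\varepsilon^2)$. By Lemma 2, $N$ iterations cost $3N+O(1)$ evaluations for TSSP and $2N+O(1)$ for the one-step method. The ratio of worst-case costs therefore tends to $3/2$ if $k\alpha_k\to\infty$. If $k\alpha_k\to0$, it tends to

$$\frac32\Big(1+\max\Big\{\frac Lt,\frac{L^2}{t^2}\Big\}\Big)^2.$$

For $t>L$ this can be arbitrarily close to $6$. Over the range $\kappa L<t$ it is unbounded.

(ii) The experiments in [7, Section 3] use $\kappa=1$, $t=0.01$ and $\alpha_k=(k+1)^{-2}$. For $L=1$, Theorem 2 gives $\liminf\Gamma_N\ge100.01$. Theorem 1 does not apply to these values, so we make no comparison with the one-step method there.

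## 4. Application to Performance Estimation

Worst-case bounds are often derived by combining the inequalities (3) between the evaluated points and a solution, as in the performance estimation approach [14]. Ryu et al. [15] showed that finite data satisfying (3) need not extend to a monotone $L$-Lipschitz mapping. For TSSP, this gap changes the leading constant.

**Proposition 1.** *Let $\alpha_k\to0$ and $\varepsilon>0$. For all large $N$ there is an $L$-Lipschitz mapping $F:\mathbb R^3\to\mathbb R^3$ with $F(0)=0$ that is monotone on the plane $\Pi=\mathbb R^2\times\{0\}$ and has the following property. Started at $(R,0,0)$, TSSP evaluates $F$ only on $\Pi$ up to $x_N$, and*

$$\sqrt{eN}\,\|F(x_N)\|/R\ge(t+L^2/t)/\kappa-\varepsilon.$$

**Proof of Proposition 1.** Fix $0<L'<L$ and $\delta\in(0,1)$. Put $\tau_*=\kappa t/(t^2+L'^2)$, $\omega=1/(\tau_*\sqrt N)$ and $k_1=\lceil\delta N\rceil$. Define $x_k,z_k\in\mathbb C$ by (20), with $x_0=R$ and

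$$\tau_k=\frac{\kappa t}{t^2+\omega^2}\quad(k<k_1),\qquad \tau_k=\frac{\kappa t}{t^2+\omega^2+L'^2}\quad(k_1\le k<N).$$

Put $w_k=(1-i\omega\alpha_k\lambda_k^I)x_k$, where $\lambda_0^I=1$ and $\lambda_k^I=1/r$ for $k\ge1$. Formula (21) holds without the term $\delta\tau_k$, and (22)–(24) follow as before.

Let $X$ consist of $0$, all the $x_k$ and $z_k$, and the $w_k$ with $k<k_1$. On $\mathbb C\times\mathbb R$ define

$$F(x,\xi)=\big(i\omega x,\ L'\operatorname{dist}(x,X)\big).$$

For large $N$ this mapping is $L$-Lipschitz. It is monotone on $\Pi$, because its last component is orthogonal to $\Pi$.

Let $k\ge k_1$. As in the proof of Theorem 2, $|w_k-x_k|\le c_0\omega$, and every point of $X$ other than $x_k$ and $z_{k-1}$ is at distance at least $3c_0\omega$ from $w_k$. By (20), $z_{k-1}-x_k$ is parallel to $x_k$, whereas $w_k-x_k$ is orthogonal to $x_k$. Hence $\operatorname{dist}(w_k,X)=|w_k-x_k|$.

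Steps 1–3 therefore give the prescribed $\lambda_k^I$ and $w_k$, and $\kappa\lambda_k=\tau_k$, for every $k<N$. The first trial satisfies (6) as before. By (23), the claim follows on taking $L'$ close to $L$ and $\delta$ small. □

These data satisfy (3) for every pair among the evaluated points and the solution. No argument based only on those inequalities can therefore give a constant below $(t+L^2/t)/\kappa$. When $\kappa L<t$ and $k\alpha_k\to\infty$, the true constant is $t/\kappa$, so such arguments lose a factor of at least $1+L^2/t^2$.

## 5. Conclusions

For unconstrained monotone Lipschitz equations and $\kappa L<t$, we found the exact asymptotic worst-case residual of TSSP on both sides of the scale $\alpha_k\asymp1/k$. Slowly decreasing first stepsizes recover the constant of the one-step method, and no choice of first stepsizes does better. Rapidly decreasing ones lose the factor $1+\max\{L/t,L^2/t^2\}$. In particular, among the sequences $\alpha_k=(k+1)^{-p}$, every $p\in(0,1)$ is asymptotically optimal and every $p>1$ gives the worst possible constant. The hard instances depend on $N$, so these results do not conflict with good performance on particular test problems.

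For $\alpha_k\sim b/k$, our bounds approach $\Gamma_+$ as $b\to0$ and $\Gamma_-$ as $b\to\infty$, but we have not determined the constant for fixed $b$. The lower bounds also hold for the constrained problem class of [7], which contains the unconstrained problems, and for $\kappa L\ge t$. Matching upper bounds in those settings are not established here.
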